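# The Feature Cost of Independently Grown Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest pays once for each feature that any of its trees reads. For $K$ trees grown on bootstrap samples of $n$ examples, the analysis of Nan, Wang and Saligrama bounds the average cost by $O(K\log n)$ times the max-cost of an optimal tree. We show that no split criterion improves this bound. Take any top-down rule that uses class counts with bounded lookahead, grows trees to an impurity threshold $\alpha\le n^{9/10}$, and seeds them independently. For $K$ up to a small power of $n$, there is a training set labeled by the OR of constantly many features on which its forest reads $\Omega(K\log n)$ features. No complexity assumption is needed. For arbitrary tree-growing subroutines with independent seeds, trained on large samples that form a small fraction of the data, we determine the worst-case cost within a factor $1-\varepsilon$: the trees share no more features than uniformly random sets do. For sufficiently large $\alpha$, one seed shared by all trees removes the factor $K$.

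## 1 Introduction

When features must be bought at prediction time, the cost of an ensemble depends on how many features its members have in common. Nan et al. (2015) proposed BudgetRF, which applies a cost-aware subroutine, GreedyTree, to independent bootstrap samples. They proved that each tree is within a factor $O(\log n)$ of the optimal max-cost, and they bounded the cost of the forest by the sum over its $K$ trees. The resulting factor is $O(K\log n)$.

The summation looks wasteful, since all trees see nearly the same data. In their Forest Covertype experiment, ten trees read only about twice as many features as one. One might hope that careful tie-breaking, rounded split scores, or a few extra reads per tree would guarantee such sharing.

We show that they cannot. Our results concern trees grown until the threshold-Pairs impurity with parameter $\alpha$ vanishes, and all our lower bounds include fully grown trees ($\alpha=0$).

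- **The factor $K\log n$ is necessary** for every top-down rule based on class counts with bounded lookahead and independent seeds. This holds for the ordinary bootstrap, $\alpha\le n^{9/10}$, and $K$ up to a small power of $n$ (Theorem 2.3). Without lookahead, the label can be an OR of nine features.
- **Arbitrary subroutines also fail to share features** when seeds are independent and each sample is large but is a small fraction of the data. With $m$ features and optimal cost $k$ dividing $m$, the worst-case cost is $m(1-(1-k/m)^K)$ within a factor $1-\varepsilon$ (Theorem 2.4).
- **A shared seed helps, but not always.** It gives a factor $O(\log n)$ once $\alpha$ exceeds a polynomial in $K$, the optimal cost and logarithmic terms (Theorem 2.5). For $\alpha=0$ and $K^{O(K)}$ features, it still leaves a factor $\Omega(K)$ (Theorem 2.6).

**Related Work:** Logarithmic guarantees for a single tree were given by Moshkov (2010), Cicalese et al. (2014) and Nan et al. (2015). Cicalese et al. also exclude a polynomial-time $o(\log n)$ approximation unless P = NP. Boosting (Xu et al., 2012) and joint pruning (Nan et al., 2016) encourage feature reuse by letting the trees depend on one another. Tan et al. (2024) prove lower bounds on the statistical error of a general class of greedy trees. To our knowledge, no lower bound on feature cost that grows with $K$ was known for all split criteria.

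The use of topology against learners without shared randomness comes from list replicability (Dixon et al., 2023; Chase et al., 2023; 2024; Blondal et al., 2026). The chains of nested sets that we use also appear in Chase et al. (2024). Those results count distinct predictors, which says little about cost: $\ell$ distinct predictors can all be functions of $O(\log\log\ell)$ features. They also use fresh samples, as does recent work on reproducible feature selection (arXiv:2612.31638). Bootstrap samples come from one finite training set, which cannot be varied continuously and could itself serve as a shared seed. Overcoming this is our main technical step.

For that step we use Lindeberg's replacement method and moment matching, as in distribution testing (Valiant, 2011), together with the standard use of parities to hide structure from statistics (Kearns, 1998). Our shared-seed algorithm adapts the random thresholds of Impagliazzo et al. (2022) and the common random order of Broder (1997).

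## 2 The Feature Cost of Independently Grown Trees

We work with two classes and $m$ binary features of unit cost. A feature vector $x$ is identified with its set of ones. No path tests a feature twice. For a multiset $G$ with class counts $n_G^0,n_G^1$, the threshold-Pairs impurity is, up to scaling,

$$F_\alpha(G)=\big[[n^0_G-\alpha]_+[n^1_G-\alpha]_+-\alpha^2\big]_+ .$$

It vanishes if either count is at most $\alpha$, and it is positive if both exceed $2\alpha$.

A *subroutine* $\mathcal A$ maps a sample and a random seed to a tree. It is *$\alpha$-valid* if, at each leaf, the sample examples either have $F_\alpha=0$ or all have the same feature vector. It may depend on all numerical parameters, and its running time is unrestricted.

Let $S$ be a training set of $n$ examples. The trees $D_1,\dots,D_K$ are obtained by running $\mathcal A$ on independent samples, each consisting of $n'$ draws from $S$ with replacement. The *bootstrap* is the case $n'=n$. Seeds are independent unless we say otherwise, so deterministic subroutines are included. Writing $\mathrm{path}(D,x)$ for the set of features that $D$ reads on $x$, the average cost is

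$$C_K(\mathcal A,S)=\frac1n\sum_{(x,y)\in S}\mathbb E\,\Big|\bigcup_{j=1}^K\mathrm{path}(D_j,x)\Big| .$$

Let $OPT(S)$ be the least max-cost of a tree that classifies $S$ perfectly. Such a tree has zero impurity at its leaves for every sample and every $\alpha$. Theorem 2.2 and inequality (3) of Nan et al. (2015) therefore give, for the bootstrap,

$$C_K(\text{GreedyTree},S)=O(K\log n)\cdot OPT(S). \tag{1}$$

### 2.1 Our Construction

In our training sets every negative example is $\emptyset$, and at least half of the examples are negative. We call the path followed by $\emptyset$ the *zero path*. If the zero path of one tree contains feature $f$ with probability $p_f$, then the expected cost of the forest on $\emptyset$ is

$$\sum_f\varphi(p_f),\qquad\text{where }\varphi(p)=1-(1-p)^K .$$

The function $\varphi$ is increasing, concave and $K$-Lipschitz on $[0,1]$, and $\varphi(0)=0$. Hence

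$$\varphi(ap)\ge a\,\varphi(p)\qquad(0\le a\le1). \tag{2}$$

**Features.** There are $M$ groups of $q$ features each, indexed by $(s,t)\in[M]\times[q]$, so $m=Mq$. A *quality vector* is a point of

$$\Lambda=\Big\{\lambda\ge0:\ \sum_t\lambda_{s,t}=1\text{ for every }s\Big\}.$$

**Positive examples.** For $u\in\{0,1\}^M$ and $\theta$ uniform on $[1/(2q),1/q]$, put

$$X(u,\theta)=\{(s,t):u_s=1,\ \lambda_{s,t}\ge\theta\}.$$

Every group $s$ has a feature of quality at least $1/q$. Fix one and call it the *best feature* of the group. It equals $u_s$ for every $\theta$. The random set $\{(s,t):\lambda_{s,t}\ge\theta\}$ takes at most $m+1$ values, and its law is continuous in $\lambda$.

We choose the qualities so that the only useful features in each group are those the subroutine is least likely to read.

**Lemma 2.1.** *For each $\lambda\in\Lambda$, let $T_\lambda$ be a random set of features. Suppose that $p_{s,t}(\lambda)=\Pr[(s,t)\in T_\lambda]$ is continuous in $\lambda$. Let $a_s(\lambda)$ be the probability that $T_\lambda$ contains a feature of positive quality from group $s$. Then some $\lambda$ satisfies $p_{s,t}(\lambda)\ge a_s(\lambda)/q$ for all $s,t$.*

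**Proof.** Send $\lambda$ to the Euclidean projection of $\lambda-p(\lambda)$ onto $\Lambda$. By Brouwer's theorem this map has a fixed point. At that point $\langle p(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$. Thus $\lambda_{s,t}>0$ only when $t$ minimizes $p_{s,t}(\lambda)$ within group $s$. A union bound gives $a_s(\lambda)\le q\min_t p_{s,t}(\lambda)$. ∎

### 2.2 Bounding the Cost of the Forest

**Definition.** The *$r$-table* of a node records, for each class and each set $W$ of at most $r$ features, how many sample examples of that class reach the node and contain $W$. A subroutine is *$r$-local* if its decision at each node, to stop or to test a particular feature, is a function of the seed, the path to the node, and the $r$-tables along that path.

GreedyTree is 1-local for any impurity that depends on class counts, with either minimax-splits or expected-splits. So are Gini and entropy splitting, with or without random candidate features. Optimizing such a criterion over the next $r$ levels is $r$-local.

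Lemma 2.1 will give us a hard distribution. We must then plant a cheap tree in it and round it to a training set, without the subroutine noticing either change. The next lemma allows both.

For a distribution $P$ on feature sets, give $\mathcal A$ a sample of $n$ independent examples. Each is $(\emptyset,0)$ with probability $1/2$, and otherwise is $(x,1)$ with $x\sim P$. Let $\Pr_P[\pi]$ be the probability that the zero path begins with the feature sequence $\pi$.

**Lemma 2.2.** *Fix $r\ge1$ and let $n$ be sufficiently large. Let $\mathcal A$ be $r$-local, and suppose that $\Gamma:=(2m+1)^r\le n^{1/30}$. Let $\Pi$ be a prefix-free family of feature sequences, and let $P,P',\hat P$ satisfy the following.*

*(a) For every $\pi\in\Pi$ and every set $W$ of at most $2r$ features, $P$ and $P'$ have the same marginal on $\pi\cup W$.*

*(b) The total variation distance between $P'$ and $\hat P$ is at most $n^{-29/30}$.*

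*(c) Some set $Z$ is disjoint from every $\pi\in\Pi$, and each set $Z\triangle V$ with $|V|\le r+1$ has probability at least $n^{-1/30}$ under both $P$ and $\hat P$.*

*Then*

$$\sum_{\pi\in\Pi}\big|\Pr\nolimits_P[\pi]-\Pr\nolimits_{\hat P}[\pi]\big|=O(n^{-1/10}).$$

**Proof.** Call the sets in (c) *masks*. Their number $J$ is at most $n^{1/30}$. We show that fluctuations in the mask counts hide the replacement of any one draw.

*Step 1: expressing an example through masks.* Fix $\pi=(f_1,\dots,f_\ell)\in\Pi$ and a positive example $x$. Let $f_h$ be the first feature of $\pi$ in $x$. Put $Y=Z\cup\{f_h\}$, and let $E$ consist of all features except $f_1,\dots,f_h$. If $x$ misses $\pi$, put $Y=Z$ and let $E$ be the complement of $\pi$.

In both cases $x\triangle Y\subseteq E$. Moreover, every $Y\triangle V$ with $V\subseteq E$ reaches the same nodes along $\pi$ as $x$ does. Its contribution to any entry of their $r$-tables is a polynomial $g(V)$ of degree at most $r$ in the indicator vector of $V$. Möbius inversion gives

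$$g(x\triangle Y)=\sum_{\substack{W\subseteq x\triangle Y\\|W|\le r}}\ \sum_{V\subseteq W}(-1)^{|W\setminus V|}g(V).$$

Each $Y\triangle V$ occurring here is a mask. Writing $e_{Y\triangle V}$ for its unit vector in $\mathbb Z^J$, define

$$b^\pi(x)=\sum_{\substack{W\subseteq E\\|W|\le r}}\mathbf 1[W\subseteq x\triangle Y]\sum_{V\subseteq W}(-1)^{|W\setminus V|}e_{Y\triangle V}.$$

Adding $x$ to a sample has the same effect on the tables along $\pi$ as adding $b^\pi(x)$ to the mask counts. The entries of $b^\pi(x)$ sum to 1, and $\|b^\pi(x)\|_1\le\Gamma$.

The sets $Y$ and $E$ depend only on $x\cap\pi$. So any quadratic polynomial in $b^\pi(x)$ is a sum of functions, each depending only on the features of $\pi$ and at most $2r$ others. By (a), it has the same expectation under $P$ and $P'$.

*Step 2: replacing one draw.* Change the law of the positives from $P$ to $\hat P$ one draw at a time. It suffices to bound the effect of each change by $O(n^{-11/10})$. The changed draw is negative with probability $1/2$ under both laws, so we may assume it is a positive example $x$.

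Put $\beta=n^{-1/30}/2$. By (c), each of the other $n-1$ draws can be generated in two stages. With probability $J\beta$ it is a *mask draw*, a uniformly random mask with label 1. Otherwise it comes from a residual distribution. Condition on which draws are mask draws and on the values of the residual draws.

Let $N$ be the number of mask draws, and put $R=(N+1)/J$. By Chernoff's bound, $R\ge n^{29/30}/8$ except with probability $\exp(-n^{\Omega(1)})$, so assume this. The vector $z$ of mask-draw counts has the uniform multinomial law $\mu$ with $N$ trials. Let $\nu$ be the same law with $N+1$ trials.

Put $\delta=n^{-2/5}$, so that $\Gamma/R\le\delta^2$ and $\Gamma\delta\le n^{-11/30}$. Define

$$\mathcal W=\Big\{w\in\mathbb Z^J:\ \sum_jw_j=N+1,\ \ |w_j-R|\le\delta R\text{ for all }j\Big\}.$$

For $w\in\mathcal W$, let $a_\pi(w)$ be the probability that the zero path begins with $\pi$ when the sample consists of the residual draws and $w_j$ copies of each mask $j$. Since $\Pi$ is prefix-free, $\sum_\pi a_\pi(w)\le1$. Step 1 and locality give

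$$\Pr[\pi\mid x]=\sum_{w\in\mathcal W}a_\pi(w)\,\mu\big(w-b^\pi(x)\big)+\mathrm{err}_\pi(x). \tag{3}$$

Here $\mathrm{err}_\pi(x)$ is the probability that the path begins with $\pi$ and $z+b^\pi(x)\notin\mathcal W$. The latter event implies that $|z_j-N/J|>\delta R/2$ for some $j$, a condition that does not involve $\pi$. Hence

$$\sum_\pi\mathrm{err}_\pi(x)\le2Je^{-\delta^2R/12}=\exp(-n^{\Omega(1)}).$$

*Step 3: expanding the multinomial law.* Let $w\in\mathcal W$ and $b=b^\pi(x)$. Since $\sum_jb_j=1$,

$$\frac{\mu(w-b)}{\nu(w)}=\prod_jR^{-b_j}\frac{w_j!}{(w_j-b_j)!}.$$

For $|h|\le\Gamma$ we have $\ln((w_j-h)/R)=\ln(w_j/R)-h/w_j+O(\delta^4)$. For either sign of the $b_j$, the logarithm of the ratio is therefore $L_1+L_2+O(\Gamma\delta^4)$, where

$$L_1=\sum_jb_j\ln\frac{w_j}R=O(\Gamma\delta),\qquad L_2=-\sum_j\frac{b_j(b_j-1)}{2w_j}=O(\Gamma\delta^2).$$

Exponentiating gives

$$\frac{\mu(w-b)}{\nu(w)}=1+Q_w(b)+O(\Gamma^3\delta^3),\qquad Q_w=L_1+L_2+\tfrac12L_1^2 .$$

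The polynomial $Q_w$ is quadratic in $b$, and $Q_w(b^\pi(x))=O(\Gamma\delta)$ for every $x$. Its expectations under $P$ and $P'$ agree by Step 1. By (b), the expectations of the ratio under $P$ and $\hat P$ differ by

$$O\big(\Gamma\delta\,n^{-29/30}+\Gamma^3\delta^3\big)=O(n^{-11/10}),$$

uniformly in $\pi$ and $w$. Substituting into (3) and using $\sum_{\pi,w}a_\pi(w)\nu(w)\le1$ bounds the effect of one change by $O(n^{-11/10})$. ∎

We can now match (1).

**Theorem 2.3.** *For every integer $r\ge1$ there is $c_r>0$ such that the following holds for all sufficiently large even $n$. Let $1\le K\le n^{1/(100(r+2))}$ and $0\le\alpha\le n^{9/10}$. For every $\alpha$-valid, $r$-local subroutine $\mathcal A$, there is a training set $S$ with $n$ examples and at most $K\log_2n$ features such that:*

1. *the label is the OR of $k=(r+2)(2r+1)$ features, so $OPT(S)\le k$;*
2. *the bootstrap forest with independent seeds has $C_K(\mathcal A,S)\ge c_rK\log n$.*

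**Proof.** Set

$$q=K,\qquad M=\Big\lfloor\frac{\log_2n}{100}\Big\rfloor,\qquad L=\Big\lfloor\frac M{2k}\Big\rfloor,\qquad\Delta=2^M(m+1)^{r+2}.$$

For large $n$, we have $(2m+1)^r\le\Delta\le n^{1/30}/2$ and $mK=o(n^{1/10})$.

*Step 1: a hard distribution.* Let $P_\lambda$ be the law of $X(u,\theta)\triangle V$. Here $u$ is uniform on $\{0,1\}^M$, the set $V$ is uniform among sets of at most $r+1$ features, and $u,\theta,V$ are independent. The support of $P_\lambda$ has size at most $\Delta$. Choose $\theta^*$ giving a most likely value of $\{(s,t):\lambda_{s,t}\ge\theta\}$. Then

$$P_\lambda\big(X(u,\theta^*)\triangle V\big)\ge1/\Delta\qquad\text{for all }u\text{ and }|V|\le r+1. \tag{4}$$

For the analysis only, draw an independent $\sigma$ uniformly from $(0,1/(2q))$. A sequence of features *activates* group $s$ if it contains some $(s,t)$ with $\lambda_{s,t}\ge\sigma$. Let $\Pi_\sigma$ consist of the sequences that activate exactly $L$ groups and have no proper prefix that does so. This family is prefix-free.

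Run $\mathcal A$ in the experiment defining $\Pr_{P_\lambda}$. Let $T_\lambda$ be the prefix of the zero path that lies in $\Pi_\sigma$, or the empty set if there is none.

This prefix exists with probability $1-o(1)$, uniformly in $\lambda$. To see this, let $\mathbf e_s\in\{0,1\}^M$ be the $s$-th unit vector. By (4) and Chernoff's bound, with probability $1-o(1)$ the sample has more than $2\alpha$ negatives and more than $2\alpha$ positive copies of each $X(\mathbf e_s,\theta^*)$. These sets are nonempty. While group $s$ is not activated, its copies stay on the zero path, because $\theta^*>\sigma$. Validity then forbids stopping.

The inclusion probabilities of $T_\lambda$ are polynomials in the probabilities of the finitely many possible sets $\{(s,t):\lambda_{s,t}\ge\theta\}$ and $\{(s,t):\lambda_{s,t}\ge\sigma\}$. They are therefore continuous in $\lambda$. Fix $\lambda$ given by Lemma 2.1, and write $P=P_\lambda$. Since $\sigma>0$, we have $\sum_sa_s\ge(1-o(1))L$. By (2),

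$$\sum_{s,t}\varphi(p_{s,t})\ge K\varphi(1/K)\sum_sa_s\ge(1-1/e-o(1))KL. \tag{5}$$

*Step 2: planting a cheap tree.* Let $\omega$ be a uniformly random choice of $r+2$ disjoint blocks in $[M]$, each of size $2r+1$. Call these $k$ groups *planted*. Let $p^\omega_{s,t}$ be the probability, still under $P$, that $T_\lambda$ contains $(s,t)$ and activates no planted group.

Any fixed $L$ groups avoid the planted ones with probability at least $1-Lk/M\ge1/2$. Thus $\mathbb E_\omega p^\omega_{s,t}\ge p_{s,t}/2$. Also $p^\omega_{s,t}\le p_{s,t}$, so (2) gives $\mathbb E_\omega\varphi(p^\omega_{s,t})\ge\varphi(p_{s,t})/2$. Fix $\omega$ with

$$\sum_{s,t}\varphi(p^\omega_{s,t})\ge\frac12\sum_{s,t}\varphi(p_{s,t}). \tag{6}$$

Define $P'$ in the same way as $P$, but condition $u$ to have odd sum on each block. Then $X(u,\theta)$ contains the best features of at least $r+2$ planted groups. At least one of them survives the flips in $V$.

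Form $S$ from $n/2$ negatives and $n/2$ positives. Take the positives from the support of $P'$, with the multiplicity of each $x$ within 1 of $nP'(x)/2$. The label on $S$ is the OR of the best features of the $k$ planted groups, which proves item 1. Let $\hat P$ be the empirical law of the positives. The experiment defining $\Pr_{\hat P}$ is exactly a bootstrap run on $S$.

*Step 3: transferring the bound.* Fix $\sigma$, and let $\Pi$ consist of the sequences in $\Pi_\sigma$ that activate no planted group. We check the hypotheses of Lemma 2.2.

For (a), condition on $\theta$ and $V$. A feature of $\pi$ in a planted group has quality below $\sigma<\theta$, so its value does not depend on $u$. The features in $\pi\cup W$ therefore involve at most $2r$ planted coordinates of $u$. Each block has size $2r+1$, so these coordinates and all the unplanted ones remain jointly uniform under the parity conditions.

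For (b), rounding changes $P'$ by at most $\Delta/n$ in total variation.

For (c), let $u^*$ have a single 1 in each block and zeros elsewhere, and take $Z=X(u^*,\theta^*)$. Any feature of $Z$ would activate a planted group, so $Z$ misses every $\pi\in\Pi$. Each $Z\triangle V$ has probability at least $1/\Delta$ under $P$ and $P'$. Under $\hat P$ it has probability at least $1/\Delta-2/n\ge n^{-1/30}$.

Apply Lemma 2.2 and average over $\sigma$. The zero path of a bootstrap tree contains $(s,t)$ with probability at least $p^\omega_{s,t}-O(n^{-1/10})$. Half of the examples follow this path, so (5), (6) and the Lipschitz property of $\varphi$ give

$$C_K(\mathcal A,S)\ge\frac{1-1/e-o(1)}4\,KL-O(mKn^{-1/10})\ge\frac{KL}8$$

for large $n$. Since $L=\Omega_r(\log n)$, item 2 follows. ∎

### 2.3 Arbitrary Subroutines

When each tree sees a small fraction of the data, rounding is harmless and locality is unnecessary. We then obtain the sharp constant.

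**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, let $k$ divide $m$, and suppose that*

$$n'\ge\frac{Ck}{\varepsilon}\Big(\alpha+\ln\frac{2k}\varepsilon\Big),\qquad n\ge\frac{4m^2n'}\varepsilon .$$

*For every $\alpha$-valid subroutine $\mathcal A$, there is a training set $S$ with $n$ examples and $m$ features, labeled by the OR of $k$ features, such that with samples of size $n'$ and independent seeds,*

$$C_K(\mathcal A,S)\ge(1-\varepsilon)\,m\big(1-(1-k/m)^K\big)\qquad\text{for all }K.$$

*Conversely, a subroutine that returns a perfect tree of least max-cost for its sample has $C_K\le m(1-(1-k/m)^K)$ whenever $OPT(S)\le k$.*

**Proof.** Put $M=k$, $q=m/k$ and $\eta=\varepsilon/4$. Let $H_\lambda$ produce $(\emptyset,0)$ with probability $1-\eta$. Otherwise it produces $(X(\mathbf e_s,\theta),1)$, with $s$ uniform on $[k]$. Let $T_\lambda$ be the zero path obtained from $n'$ independent draws from $H_\lambda$. Its inclusion probabilities are continuous in $\lambda$.

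By Chernoff's bound, with probability at least $1-\eta$ the sample has more than $2\alpha$ negatives and more than $2\alpha$ positives from each group. Validity then forces the zero path to contain a feature of positive quality from each group. Lemma 2.1 therefore gives a $\lambda$ with $p_{s,t}\ge(1-\eta)/q$ for all $s,t$.

The support of $H_\lambda$ has at most $m+1$ examples. Round it to a training set $S$ on this support, with each multiplicity within 1 of $n$ times its probability. The label is the OR of the $k$ best features.

Rounding changes the law of a sample by at most $n'm/n\le\eta/q$ in total variation. So every feature lies on the zero path with probability at least $(1-2\eta)/q$. At least a $1-2\eta$ fraction of $S$ is negative, and (2) gives

$$C_K(\mathcal A,S)\ge(1-2\eta)^2m\,\varphi(1/q)\ge(1-\varepsilon)\,m\,\varphi(k/m).$$

For the converse, the inclusion probabilities on any input sum to at most $k$. Concavity gives $\sum_f\varphi(p_f)\le m\,\varphi(k/m)$. ∎

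The expression in the theorem is the expected size of the union of $K$ independent, uniformly random $k$-subsets of the features.

### 2.4 Discussions of the Lower Bounds

**Sharing a seed.** Suppose that one seed is drawn after $S$ is fixed and is given to all trees. The trees can still be trained in parallel, but the fixed-point argument no longer applies. The next two theorems are proved in the Appendix.

**Theorem 2.5.** *There are an absolute constant $C$ and a polynomial-time, $\alpha$-valid, 1-local subroutine, taking a parameter $k$, with the following property. If $m\ge2$, $OPT(S)\le k\le m$ and $\alpha\ge CK^2k^4\log^5(nmK)$, then its bootstrap forest with a shared seed has $C_K=O(k\log n)$.*

For example, take $\alpha=\sqrt n$, $K\le n^{1/300}$, $m\le n$ and $OPT(S)\le9$. Among valid 1-local subroutines, the best worst-case cost is $\Theta(K\log n)$ with independent seeds and $O(\log n)$ with a shared seed.

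**Very many features.** The guarantee (1) does not depend on $m$. For fully grown trees, no such guarantee can avoid linear growth in $K$ throughout the range $K\le n/2$, even with a shared seed.

**Theorem 2.6.** *Let $K$ be sufficiently large. For every 0-valid subroutine, with independent or shared seeds, there is a training set with $2K$ examples, $K^{4K+1}$ features and $OPT(S)=1$ on which the bootstrap forest has $C_K\ge K/50$.*

**Scope.** The hard training sets depend on the subroutine, so they do not contradict the sharing observed on benchmarks. Our theorems bound the cost of $K$ trees. They do not claim that $K$ trees are needed for accuracy, and they do not cover forests that are trained or pruned jointly.

## 3 Conclusion and Future Work

In the parameter range of Theorem 2.3, the $O(K\log n)$ guarantee of BudgetRF is optimal among independently seeded top-down forests that use class counts with bounded lookahead. A different impurity function or split score cannot improve it. A shared seed can, when the impurity threshold is large enough.

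One case remains open. For unrestricted subroutines, our lower bounds need either subsampling or very many features. We do not know whether linear growth in $K$ is unavoidable for them under the ordinary bootstrap when both $n$ and $m$ are polynomial in $K$.

## Appendix

**Proof of Theorem 2.5.** For an impure multiset $G$, define the *gain* of feature $f$ as

$$1-\max_{i\in\{0,1\}}\frac{F_0(G^i_f)}{F_0(G)},$$

where $G^i_f$ is the part of $G$ on which $f$ has value $i$. Lemma 2.1 of Nan et al. (2015), with unit costs and exact greedy choice, states that some feature has gain at least $1/OPT(G)$. For multisets drawn from $S$, this is at least $1/k$.

The seed specifies, independently for each depth, a uniform ordering of the features and a uniform threshold $\theta\in[1/(4k),1/(2k)]$. The subroutine stops if $F_\alpha=0$ or the node cannot be split. Otherwise it tests the first feature whose sample gain is at least $\theta$. If there is none, it uses any splitting feature; this never happens when $OPT(S)\le k$. Each split multiplies $F_0$ by at most $1-1/(4k)$, so the depth is at most $d=\lceil8k\ln n\rceil+1$.

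Fix an input $x$. Its *reference path* is obtained by applying the same choice rule and seed to $S$ itself until the node is pure. It also has length at most $d$. We call gains computed on $S$ *true* gains. Put

$$\zeta=\frac1{8kdK\ln m},\qquad\xi=\frac\zeta{16}.$$

Call an internal reference node *ambiguous* if the first feature with true gain at least $\theta-\zeta$ has true gain below $\theta+\zeta$. Let $N(v)$ count the features with true gain at least $v$ at that node, so $1\le N(v)\le m$ for $v\le1/k$. Given the node and $\theta$, the probability of ambiguity is

$$1-\frac{N(\theta+\zeta)}{N(\theta-\zeta)}\le\ln N(\theta-\zeta)-\ln N(\theta+\zeta).$$

The integral over $\theta$ telescopes, giving an average of at most $4k\cdot2\zeta\ln m$. So some reference node is ambiguous with probability at most $1/K$.

The reference path is independent of the samples. At each internal reference node, consider each class $G_y$ and its $2m$ parts under the possible splits. By Chernoff's bound, the bootstrap count of any one of these sets differs from its true count by more than $\xi\max(|G_y|,\alpha)$ with probability at most $2e^{-\xi^2\alpha/3}$. Our assumption on $\alpha$ makes the union of these events, over all $K$ trees, have probability at most $1/K$.

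Suppose that neither kind of failure occurs. If a tree splits a reference node, both of its sample class counts exceed $\alpha$, so $|G_y|\ge\alpha/2$ for both classes. The fraction of each class sent to any child is then estimated within $8\xi$, and every gain within $16\xi=\zeta$. Since the node is unambiguous, the tree picks the reference feature.

Thus, except with probability $2/K$, every tree follows a prefix of the reference path on $x$. The expected cost is at most $d+(2/K)Kd=3d$. ∎

**Proof of Theorem 2.6.** Take $K$ negatives equal to $\emptyset$, and $K$ positives whose entries are independently 1 with probability $K^{-4}$. Let $I_j$ index the positives drawn for tree $j$. Let $T_j$ consist of the first $K$ features of its zero path, or the whole path if it is shorter. Let $X_f$ index the positives containing $f$. With probability $1-o(1)$, all of the following hold.

1. *Some feature belongs to every positive.* This fails with probability $(1-K^{-4K})^{K^{4K+1}}\le e^{-K}$.
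2. *$X_f\subseteq I_j$ whenever $f\in T_j$.* Given the sample and seed of tree $j$, the undrawn positives still have independent entries. A union bound over trees, features and positives gives failure probability at most $K^3K^{-4}$.
3. *Every sample contains a negative and has $|I_j|\ge K/2$.* A sample misses all negatives with probability $4^{-K}$. Also $\mathbb E|I_j|\ge(1-1/e)K$, and the bounded differences inequality gives failure probability $e^{-\Omega(K)}$ per tree.
4. *If $I\subseteq I_j$ for all $j$ in a set $\mathcal J$, then $|I||\mathcal J|<10K$.* A given example is drawn with probability at most $3/4$. The occupancy counts of independent draws are negatively associated (Dubhashi & Ranjan, 1998), so $\Pr[I\subseteq I_j]\le(3/4)^{|I|}$. The samples are independent, so the failure probability is at most $4^K(3/4)^{10K}=o(1)$.

Assume these events. If some zero path has at least $K$ features, the forest pays at least $K$ on $\emptyset$. Otherwise each $T_j$ is a whole zero path. By validity and events 1 and 3, it meets every positive in $I_j$. Write $\mathcal J_f=\{j:f\in T_j\}$. Events 2–4 give

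$$\frac{K^2}2\le\sum_j\sum_{f\in T_j}|X_f|=\sum_f|\mathcal J_f|\,|X_f|\le10K\,\Big|\bigcup_jT_j\Big| .$$

In both cases the forest pays at least $K/20$ on half of the examples. Averaging over the random training set, some $S$ satisfying event 1 has $C_K\ge(1-o(1))K/40\ge K/50$. Event 1 also gives $OPT(S)=1$. ∎
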